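# Exponentially Small Committors in Polynomial Time under the Nonlinear Single-Variable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The committor $F(x)$ of a Markov process is the probability of reaching a set $A$ before a set $B$ from $x$. If $F(x)=2^{-L}$, direct simulation needs about $2^L$ trajectories. Splitting avoids this cost when it is given a good reaction coordinate, but the data needed to learn that coordinate are the rare trajectories themselves. We show that this circularity can be removed when $-\log_2F$ is within $\Delta$ of a Nonlinear Single-Variable Model $f\circ\Pi_\gamma$, with unknown curve $\gamma$ and unknown monotone link $f$.

Given a black-box simulator and a rough path through the tube around $\gamma$, our algorithm computes $F(x)$ to small relative error, samples transition paths, and learns a reaction coordinate. The number of simulated steps is $2^{O(\Delta)}$ times a polynomial in $L$, the duration of a transition path, the inverse accuracy and one scale parameter. It does not depend on the dimension. No reversibility, mixing or density assumption is used. The method checks its own predictions by simulating from mirror images of the states it visits.

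We also prove that the cost is exponential in $L$ if simulations may start only from visited states and the given path, or if one variable is replaced by two. The exponential dependence on $\Delta$ is necessary.

## 1 Introduction

We consider the problem of computing the committor of a Markov chain $(X_n)$ in $\mathbb R^d$. For disjoint absorbing sets $A$ and $B$ with hitting times $\tau_A$ and $\tau_B$, set
$$F(x)=\mathbb P_x(\tau_A<\tau_B),\qquad u(x)=-\log_2F(x),\qquad u_L=\min(u,L).$$
The chain is available only through a simulator, which draws one step from a state of our choice. Transition rates of metastable systems are governed by the values of $F$ near $B$. These values are exponentially small in the barrier height, and they are needed with small *relative* error.

The classical remedy is splitting, in which trajectories that make progress toward $A$ are cloned. It is efficient when progress is measured by a function close to $u$, and it can be exponentially inefficient otherwise. An approximation of the committor is thus needed in order to compute the committor.

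Wu and Maggioni (2024) study regression in the Nonlinear Single-Variable Model (NSVM), where a function depends on $x$ only through the closest point on an unknown curve. They propose committors as an application, with the reaction path as the curve. Their labels come from direct simulation, and their bounds control absolute error, so they give no relative accuracy where $F$ is exponentially small.

We show that the geometry of their model, whose level sets lie in hyperplanes, makes that region accessible at polynomial cost. This remains true when the model describes $F$ only up to a constant factor.

### 1.1 The approximate Nonlinear Single-Variable Model and contributions

We make three contributions.

1. We give a polynomial-time algorithm for evaluating the committor in relative error, sampling transition paths and learning a reaction coordinate (Theorem 3). Model error affects the cost, but not the accuracy of the computed probabilities.
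2. We verify the model for overdamped Langevin dynamics in a curved tube, with an error independent of temperature, dimension and normal forces (Theorem 9).
3. We prove exponential lower bounds for algorithms that restart only along existing paths, for two-variable models, and in the model error (Theorem 10).

Let $\gamma:[0,\mathrm{len}_\gamma]\to\mathbb R^d$ be an injective $C^2$ curve with unit speed and $\mathrm{reach}_\gamma\ge20b$. On the tube
$$\mathcal T_b=\{\gamma(t)+W:\ W\perp\gamma'(t),\ \|W\|\le b\},$$
the closest-point coordinate $\Pi=\Pi_\gamma$ sends $\gamma(t)+W$ to $t$. All sets and functions below are Borel.

**Definition 1 (approximate NSVM).** Let $\Omega\subseteq\mathcal T_b$ and $L\ge1$. The committor follows an *approximate NSVM* on $\Omega$, with depth $L$ and error $\Delta$, if some nondecreasing $\Lambda$-Lipschitz function $f$ satisfies
$$|u_L(x)-f(\Pi x)|\le\Delta\qquad\text{for all }x\in\Omega.$$

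**The committor problem.** The curve, the link and the transition kernel are unknown. A *simulator call* takes a state in $\Omega$ and returns an independent next state. It also reports whether these two states lie in $A$, in $B$, or outside $\Omega$. We are given a polygonal path through $\Omega$ that starts in $A$, called the *string*. The goal is to estimate $F(x)$ when $F(x)\ge2^{-L}$.

**Theorem 2 (informal).** *Suppose that the committor follows an approximate NSVM, and that transition paths typically stay in $\Omega$, have at most $T$ steps and make no large jumps in $u$. With high probability, $F(x)$ can be computed to relative error $\varepsilon$ using*
$$2^{O(\Delta)}\,\mathrm{poly}\big(L,\ T,\ \Lambda(b+\mathrm{len}_\gamma),\ 1/\varepsilon\big)$$
*simulator calls. The constants are absolute.*

### 1.2 Related work

**Nonlinear index models.** Regression on the projection onto a curve is studied by Kereta, Klock and Naumova (2021), Wu and Maggioni (2024), and Saidi and Kuchibhotla (2026). Wu and Maggioni (2026) treat manifolds. These works take labeled data as given. Here the main difficulty is to produce an informative label at all. The approximation of isocommittor surfaces by hyperplanes, and the use of an initial path, go back to the finite temperature string method of E, Ren and Vanden-Eijnden (2005).

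**Splitting with a given coordinate.** Splitting appears in Kahn and Harris (1951). Glasserman et al. (1998) and Dean and Dupuis (2009) relate its efficiency to the choice of coordinate. Cérou and Guyader (2007) adapt the levels of a given coordinate. Our branching rule is the standard one, and Proposition 5 is a finite-sample version of this known principle. Sinclair and Jerrum (1989) established the analogous passage from crude to accurate approximation in counting problems.

**Learned coordinates.** Several practical methods alternate between sampling and fitting a committor (Lucente et al., 2021; Rotskoff et al., 2020; Kang et al., 2024; Y. Du et al., 2026). We know of no polynomial bound on their total cost. Arief et al. (2021) show that black-box methods can seriously underestimate rare probabilities. Cheng and Weare (2024) bound the relative asymptotic variance of temporal difference learning by a polynomial in the number of states. For a grid in $\mathbb R^d$ that number is exponential in $d$.

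**Misspecified linear models.** One could try to fit $u$ level by level, moving away from $A$. However, the states that matter at one level are determined by paths from deeper levels, which cannot yet be sampled. Asking instead for uniform accuracy can amplify the error of a linear model from $\Delta$ to roughly $\Delta\sqrt d$ (S. Du et al., 2020; Lattimore et al., 2020). In splitting, this loss would appear in the exponent. Our algorithm avoids it.

**Self-checking computation.** We borrow three ideas:

- Linear identities can be used to check a computation (Blum, Luby and Rubinfeld, 1993).
- Learning can be combined with reduction to easier instances (Impagliazzo and Wigderson, 2001).
- A simulation can be restarted whenever it finds an informative state (Yin et al., 2022).

We count restarts by the perceptron argument of Novikoff (1962). The new ingredients are the reflection test of Section 2.3 and the use of its failures to locate errors nearer to $A$.

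## 2 An estimator for the committor

**Model assumptions.** Let $\Delta\ge2$ and $T\ge1$ be integers.

**(N)** The committor follows an approximate NSVM on $\Omega$ with parameters $L,\Delta,\Lambda$.

**(S)** The string $z:[0,S]\to\mathbb R^d$ is polygonal with unit speed, $z(0)\in A$, and $u(z(S))\ge L$. The set $\Omega_0$ of points within $b/4$ of the string lies in $\Omega$. Every point of $\Omega$ is within $3b$ of the string. The one-sided derivatives satisfy $\langle z'(s),\gamma'(\Pi z(s))\rangle\ge1/2$.

Thus the string may be displaced from $\gamma$ by a fixed fraction of the tube radius and tilted by $60$ degrees.

Let $\mathbb Q_x$ be the law of $(X_0,\dots,X_{\tau_A})$ started at $x$ and conditioned on $\tau_A<\tau_B$. Call such a transition path *regular* if it has at most $T$ steps, stays in $\Omega$, and never decreases $u_L$ by more than $\Delta$ in one step. Put $\eta(x)=\mathbb Q_x(\text{not regular})$.

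**(R)** We have $\eta(x)\le1/2$ for every $x\in\Omega_0$ with $u(x)\le L$.

The algorithm receives $z,b,L,\Delta,\Lambda,T$ and tolerances $\varepsilon,\delta\in(0,1)$. It has three steps.

**Step 1:** estimate $F$ from below by splitting. The estimate is a valid lower bound whatever coordinate is used.

**Step 2:** divide the tube into slices and attach a classifier to each. Together the classifiers define the coordinate.

**Step 3:** check each answer of a classifier. Step 1 can certify only that a point is close to $A$. Since level sets are flat, certifying this for a mirror image of the point shows that the point itself is far from $A$.

We use the constants
$$D=8\Delta,\quad m=2^{14},\quad G=2mD,\quad H=4G,\quad K=1+\Lambda(b+S),$$
$$I=\max(0,\lfloor L/G\rfloor-1),\qquad L_j=\min(L,(j+2)G).$$
Note that $L_I=L$, and that $(I+1)G\le L$ if $I\ge1$. The sampling parameters are
$$\varepsilon_0=\frac{\varepsilon}{20},\qquad Q=\Big\lceil\frac{(L+1)^22^{5H}}{\varepsilon_0}\Big\rceil,\qquad n=\nu\lceil Q^2\varepsilon_0^{-4}\rceil,$$
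$$P=(L+1)(T+1)Qn,\qquad R=20L^3K^2P.$$
The ratio $R_0=R/\nu$ does not depend on $\nu$, and we take $\nu=\lceil\ln((L+2)R_0/\delta)\rceil$.

### 2.1 Lower estimates by splitting

For an integer $0\le\kappa\le L$, a *guide* is a function $g:\Omega\to\{0,\dots,\kappa\}$ that vanishes on $A$. It is *accurate at $y$* if $|g(y)-u_\kappa(y)|\le H$.

A *tree* starts from one particle of rank $\kappa$ at $x$. At each time $0,\dots,T$ we apply the following rules, in order, to the particles not yet frozen.

1. Particles in $B$ or outside $\Omega$ are frozen.
2. A particle of rank $a$ at $y$ with $g(y)<a$ is replaced by $2^{a-g(y)}$ particles of rank $g(y)$ at $y$.
3. Particles in $A$ are frozen. Before time $T$, the others take independent steps.

The *size* of the tree is its number of particles, frozen ones included. Its *count* $N$ is its final number of particles in $A$. If the size is about to exceed $Q$, we abandon the tree and set $N=0$.

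Section 2.2 defines classifiers $\chi_1,\dots,\chi_I:\Omega\to\{-1,+1\}$, which we call *gates*. The first $j$ gates define the guides
$$g_{\kappa,j}(y)=\min\big(\{\kappa\}\cup\{iG:\ i\le j,\ \chi_i(y)=-1\}\big)\quad(y\notin A),\qquad g_{\kappa,j}=0\text{ on }A.$$

The procedure $\mathsf{Estimate}(x,j)$ grows $n$ independent trees with guide $g_{\kappa,j}$ for each integer $0\le\kappa\le L_j$. With $\bar N_\kappa$ their mean count, it returns
$$\widehat F=\max_\kappa\,2^{-\kappa}(\bar N_\kappa-\varepsilon_0)_+ .\tag{1}$$
Its *record* lists all pairs $(i,y)$ such that $i\le j$ and a guide was evaluated at $y$. Abandoned trees contribute to the record as well.

### 2.2 Assigning points to a side of a slice

The algorithm places *marks* $0=s_0<s_1<\dots<s_{2mI}$ on the string. Write $t_k=\Pi z(s_k)$. Mark $k$ is *valid* if
$$|f(t_k)-kD|\le2\Delta.\tag{2}$$

Slice $i$ is the part of the tube between $t_i^-=t_{2m(i-1)}$ and $t_i^+=t_{2mi}$. The answer $\chi_i(y)=-1$ is *correct* if $\Pi y\le t_i^+$. The answer $\chi_i(y)=+1$ is *correct* if $\Pi y\ge t_i^-$. Inside the slice, both answers are correct.

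To build gate $i$, choose $k\in\{2m(i-1),\dots,2mi-1\}$ minimizing $w=s_{k+1}-s_k$. This is where the committor changes fastest along the string. Let $\bar k=2mi-m$ be the middle index, and set
$$z_*=z(s_k),\qquad \xi=z'(s_k+),\qquad \omega=\begin{cases}+1&k\le\bar k,\\-1&k>\bar k.\end{cases}$$
Let $s(y)$ be the smallest parameter of a string point nearest to $y$. There are three cases.

- *Wide slice*, $w>b/240$. Set $\chi_i(y)=+1$ if and only if $s(y)>s_{\bar k}$.
- *Thin slice, distant point*, $w\le b/240$ and $\|y-z_*\|>8b$. Set $\chi_i(y)=+1$ if and only if $s(y)>s_k$.
- *Thin slice, nearby point*, $w\le b/240$ and $\|y-z_*\|\le8b$. Set $\chi_i(y)=+1$ if and only if $\langle\widehat v_i,\varphi_i(y)\rangle>0$, where
$$\varphi_i(y)=\frac{y-z_*}{64}-22\,\omega w\,\xi.$$

The vector $\widehat v_i$ starts at zero and is learned.

### 2.3 Checking by reflection and the global estimator

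An *audit* of the pair $(i,y)$ declares it confirmed, refuted or undecided. In the first two cases above, the pair is confirmed at once. In the third, put
$$\sigma=\chi_i(y),\qquad h=\sigma\varphi_i(y)+8w\xi.$$
Since $\|h\|\le b/8+30w\le b/4$, both points $z_*\pm h$ lie in $\Omega_0$. Run $\mathsf{Estimate}(z_*\pm h,\,i-1)$, and say that a point *passes* if its estimate is at least $2^{-kD-4\Delta}$. The pair is

- *refuted* if $z_*+h$ passes;
- *confirmed* if only $z_*-h$ passes;
- *undecided* if neither passes.

The two runs inside an audit are not themselves audited at this stage. Auditing all of them recursively would have exponential cost.

> **Algorithm 1: Splitting with reflection audits**
>
> **Subroutine** $\mathsf{Certify}(x,j)$.
>
> **a.** Run $\mathsf{Estimate}(x,j)$ and let $\mathcal R$ be its record.
>
> **b.** Audit every pair in $\mathcal R$.
> - If some pair is refuted, choose one such $(i,y)$, set $\widehat v_i\leftarrow\widehat v_i-\chi_i(y)\varphi_i(y)$, and go to **a**.
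> - Otherwise, if some pair is undecided, choose one, replace $\mathcal R$ by the union of the two records produced by its audit, and repeat **b**.
> - Otherwise return the value computed in **a**.
>
> **1.** Fix the coarsest uniform mesh of $[0,S]$, endpoints included, with spacing at most $\Delta/(2\Lambda)$. Set $s_0=0$.
>
> **2.** For $j=0,\dots,I-1$, do the following. For $k=2mj+1,\dots,2m(j+1)$, scan the mesh points after $s_{k-1}$, and let $s_k$ be the first one with $\mathsf{Certify}(z(s),j)\le2^{-kD}$. Then create gate $j+1$.
>
> **3.** Return $\mathsf{Certify}(x,I)$.
>
> The vectors $\widehat v_i$ persist between calls. If more than $R$ calls to $\mathsf{Estimate}$ are requested, or a scan finds no mark, stop with an arbitrary output.

### 2.4 Guarantees for the estimator

**Theorem 3.** *Assume* (N), (S) *and* (R). *There is an absolute constant $C$ such that each of the following tasks takes at most*
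$$2^{C\Delta}\,K^2T^2L^{17}\varepsilon^{-14}\log^2\frac{2KLT}{\varepsilon\delta}\tag{3}$$
*simulator calls.*

*(i) Evaluation. For any $x\in\Omega$ with $F(x)\ge2^{-L}$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$(1-\eta(x)-\varepsilon)F(x)\le\widehat F\le F(x).$$

*(ii) Sampling. For any such $x$, one can draw a path whose law is within $\eta(x)+\varepsilon+2\delta$ of $\mathbb Q_x$ in total variation.*

*(iii) Learning. Given unlabeled samples from any distribution $\rho$ on $\Omega$, at most (3) in number, one can construct a guide $\widehat u$ such that, with probability at least $1-\delta$,*
$$\rho\{y:\ |\widehat u(y)-u_L(y)|>C\Delta\}\le\varepsilon.$$

If the string has $n_z$ segments, evaluating a guide takes $O(d(L+n_z))$ arithmetic operations. The running time is therefore polynomial as well. In the scaling $b\asymp\sqrt d$ considered by Wu and Maggioni (2024), the dimension enters (3) only through $K$.

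The theorem has three main limitations.

1. The constant $C$ given by the proof is very large, and the exponents are not optimized. This is a complexity result, and we have not implemented the algorithm.
2. The parameter $T$ is the duration of a transition, not the waiting time for one. It can still be exponentially large when deep wells lie between $A$ and $B$.
3. The model must hold uniformly on $\Omega$, and the simulator must accept states that it has not produced. Section 5 shows that neither requirement can simply be dropped.

## 3 Analysis of the Estimator

The results of this section are proved in Appendix A.

### 3.1 Geometry and one-sided estimates

**Lemma 4.** *Let $x,y\in\mathcal T_b$, and assume* (S).

*(a) If $\|y-x\|\le8b$, then $\langle y-x,\gamma'(\Pi x)\rangle=\lambda(\Pi y-\Pi x)$ for some $\lambda\in[\frac12,\frac32]$.*

*(b) If $\|y-x\|>8b$, then $|\Pi y-\Pi x|>6b$.*

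*(c) For $s<s'$, we have $(s'-s)/3\le\Pi z(s')-\Pi z(s)\le2(s'-s)$.*

*(d) For $y\in\Omega$, we have $|\Pi y-\Pi z(s(y))|\le6b$.*

A call $\mathsf{Estimate}(x,j)$ is *good* if it has both of the following properties.

- **(G1)** $\widehat F\le F(x)$.
- **(G2)** If $u(x)\le L_j$ and the guides were accurate wherever they were evaluated, then $\widehat F\ge(1-\eta(x)-5\varepsilon_0)F(x)$.

By (R), the lower bound in (G2) is at least $F(x)/4$ when $x\in\Omega_0$.

**Proposition 5.** *For any fixed gates, a call to $\mathsf{Estimate}$ is good with probability at least $1-(L+2)e^{-2\nu}$. It makes at most $P$ simulator calls, and its record has at most $LP$ pairs.*

An underestimate therefore leaves evidence in the record, although we do not yet know which pair is responsible.

### 3.2 From audits to relative error

**Lemma 6.** *Suppose that the marks defining gates $1,\dots,j$ are valid. If all these gates answer correctly at $y$, then $g_{\kappa,j}$ is accurate at $y$ for every $\kappa\le L_j$.*

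The next proposition is the central step. Each of the three outcomes of an audit gives usable information.

**Proposition 7.** *Consider an audit of $(i,y)$. Suppose that the marks defining gates $1,\dots,i$ are valid and that the calls made by the audit are good. With the notation of Section 2.2, let $v=\gamma'(t_k)$.*

*(a) If the pair is confirmed, then $\chi_i(y)$ is correct.*

*(b) If it is refuted, then $\chi_i(y)\langle v,\varphi_i(y)\rangle<-w$.*

*(c) If it is undecided, then one of the two records contains a pair $(i',y')$, with $i'<i$, for which $\chi_{i'}(y')$ is incorrect.*

A *round* of $\mathsf{Certify}$ consists of one execution of step **a** and the executions of step **b** that follow it.

**Proposition 8.** *As long as all marks are valid and all calls are good, the following hold.*

*(a) Each gate is updated at most $(\Lambda b)^2$ times in total.*

*(b) A round makes at most $5L^2P$ calls to $\mathsf{Estimate}$.*

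*(c) A value returned by $\mathsf{Certify}$ comes from a call whose recorded answers are all correct.*

## 4 Committors in overdamped Langevin dynamics

Let $\gamma$ be $C^3$ and let $\Omega=\mathcal T_b$. Inside the tube take $A=\{\Pi\le t_A\}$ and $B=\{\Pi\ge t_B\}$, where $0<t_A<t_B<\mathrm{len}_\gamma$. Consider a continuous strong Markov process in $\mathcal T_b$, stopped on $A\cup B$, that solves
$$dX_r=-U'(\Pi X_r)\nabla\Pi(X_r)\,dr+dZ_r+\sqrt{2/\beta}\,dW_r.\tag{4}$$
Here $U\in C^1$ is the tangential potential, $\beta\ge1$ is the inverse temperature, and $W_r$ is a Brownian motion. The process $Z$ is adapted, continuous and of finite variation, and it acts normally to the curve: $\langle\gamma'(\Pi X_r),dZ_r\rangle=0$.

This includes the separated potential of Wu and Maggioni (2024), with a reflecting wall. It also allows normal forces that are multi-well or are not gradients.

Let $\alpha$ be $2b$ times the maximum norm of the normal component of $\gamma'''$. Define
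$$F_0(t)=\frac{\int_t^{t_B}e^{\beta U}}{\int_{t_A}^{t_B}e^{\beta U}}\qquad(t_A\le t\le t_B),$$
extended by $1$ to the left and by $0$ to the right.

**Theorem 9.** *Suppose that $U$ increases on $[t_A,t^\circ]$ and decreases on $[t^\circ,t_B]$, and fix $t_*\in[t^\circ,t_B)$.*

*(a) Throughout the tube, $e^{-\alpha\,\mathrm{len}_\gamma}F_0(\Pi x)\le F(x)\le e^{\alpha\,\mathrm{len}_\gamma}F_0(\Pi x)$.*

*(b) Let $\varepsilon\le1/2$, and suppose that a string ending in $B$ satisfies* (S). *Let the simulator sample (4) exactly at time step $h_0=c(\beta+\log(1/\varepsilon))^{-2}$. For every $x$ with $\Pi x\le t_*$, Algorithm 1 returns $\widehat F\in[(1-2\varepsilon)F(x),F(x)]$ with probability at least $1-\delta$. It uses at most $C'(\beta\varepsilon^{-1}\log(2/\delta))^{C}$ calls.*

*The exponent $C$ is absolute. The constants $c,C'>0$ depend only on $b$, $\mathrm{len}_\gamma$, $\alpha$, $\|U'\|_\infty$ and $t_B-t_*$.*

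On the far side of the barrier from $A$, direct simulation costs $e^{\Omega(\beta)}$. For a circular arc $\alpha=0$, so the model is exact at every temperature. The proof is in Appendix B.

## 5 Lower bounds in more general settings

Call an algorithm *on-path* if it calls the simulator only at the query point, at points of the string, and at states returned by earlier calls. This includes splitting methods that learn their coordinate in an arbitrary way from their own trajectories.

**Theorem 10.** *There is $c>0$ with the following property. Let $L\ge8$ be a multiple of $4$. In each case below, estimating a value $F(x)\ge2^{-L}$ within a factor $2^{L/4-2}$, with probability at least $2/3$, requires $2^{cL}/6$ simulator calls in the worst case.*

*(a) The algorithm is on-path, and* (N), (S), (R) *hold with $\Delta=3$.*

*(b) The algorithm is arbitrary,* (S) *and* (R) *hold with $\Delta=2$, and $F$ is exactly a function of two linear features of $x$.*

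*(c) The algorithm is arbitrary, and* (N), (S), (R) *hold with $\Delta=L$.*

*In all cases $d,K,T=O(L)$, $\eta(x)=0$, and the sets $A,B,\Omega$ are known.*

Part (a) and Theorem 3 give an exponential separation between on-path algorithms and Algorithm 1. Part (c) shows that the factor $2^{C\Delta}$ in (3) cannot be replaced by $2^{o(\Delta)}$. The proof is in Appendix C.

## 6 Conclusion

If a committor is within a constant factor of a Nonlinear Single-Variable Model, its exponentially small values can be computed at polynomial cost without knowing the reaction coordinate. Flat level sets turn the lower bounds supplied by simulation into two-sided information. When that fails, the failure locates an error nearer to the target.

It remains open whether the same mechanism can be made to work with practical constants. It is also open whether the dependence on $T$ can be removed for paths that cross deep intermediate wells.

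## Appendix A. Proofs of the guarantees

### A.1 Geometry of the tube

**Proof of Lemma 4.** We use two standard facts (Federer, 1959; Boissonnat, Lieutier and Wintraecken, 2019, Theorem 1). First, $\|\gamma''\|\le1/\mathrm{reach}_\gamma$. Second, $|t-t'|\le\frac\pi2\|\gamma(t)-\gamma(t')\|$ whenever this chord is shorter than $2\,\mathrm{reach}_\gamma$.

Write $x=\gamma(t)+W$ and $y=\gamma(t')+W'$. In case (a) the chord has length at most $10b$, so $|t'-t|\le16b$. By orthogonality,
$$\langle y-x,\gamma'(t)\rangle-(t'-t)=\int_t^{t'}\langle\gamma'(r)-\gamma'(t),\gamma'(t)\rangle\,dr+\langle W',\gamma'(t)-\gamma'(t')\rangle.$$
The right side has absolute value at most $(8b+b)|t'-t|/(20b)$. This proves (a).

Part (b) follows from $\|y-x\|\le|t'-t|+2b$. For (c), apply (a) and the angle condition in (S) to short straight pieces of the string, and add. For (d), apply (a) with $\|y-z(s(y))\|\le3b$. ∎

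### A.2 Splitting

**Proof of Proposition 5.** The cost bounds follow from the cap $Q$ and from $I\le L$.

*Coupled copies.* Consider first a tree without the cap. Regard a particle of rank $a$ as carrying $2^a$ labeled copies of the chain, divided equally among its offspring by a fixed rule. There are $2^\kappa$ copies in all, and each follows the law of the chain until it is frozen. A particle in $A$ has rank zero, so it carries one copy.

For a set $E$ of transition paths, let $N(E)$ be the number of counted particles whose ancestral path lies in $E$. The cap can only reduce this number. Hence, for every guide,
$$\mathbb E N\le2^\kappa F(x),\qquad \mathbb E N(E)\le2^\kappa F(x)\,\mathbb Q_x(E).\tag{5}$$

*Size under an accurate guide.* Suppose now that $\kappa=\lfloor u(x)\rfloor$ and that $g$ is accurate on all of $\Omega$. Take a particle at $y$ of rank $a=g(y)$. Summing over its copies shows that its expected number of final descendants is $\mathbb E\,2^{a-a'}$, where $a'$ is the final rank of a fixed copy.

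If $a'=r<a$, that copy visits a state with $u_\kappa\le r+H$. There are two cases.

- If $r+H\ge\kappa$, then $2^{a-r}\le2^H$.
- Otherwise the copy visits $\{u\le r+H\}$. By the strong Markov property this has probability at most $2^{r+H-u(y)}$. Since $a\le u(y)+H$, we get $2^{a-r}\,\mathbb P(a'=r)\le2^{2H}$.

The expected number of descendants is therefore at most $(\kappa+1)2^{2H}$.

Next fix one copy in the whole tree, and condition on its path, which we take to be a regular transition path. Its particle splits at most $\kappa$ times. At a split following a step from $y^-$ to $y$, the old rank is at most
$$g(y^-)\le u_\kappa(y^-)+H\le u_\kappa(y)+\Delta+H\le g(y)+3H.$$
At time zero the old rank is $\kappa=u_\kappa(x)\le g(x)+H$. So each split produces at most $2^{3H}$ particles.

The offspring that do not carry the fixed copy use randomness independent of its path. The conditional expected size is thus at most
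$$1+\kappa2^{3H}(\kappa+1)2^{2H}\le\varepsilon_0Q.$$
By Markov's inequality, the cap is exceeded with conditional probability at most $\varepsilon_0$. Summing over copies gives, for the capped tree,
$$\mathbb E N\ge(1-\eta(x)-\varepsilon_0)\,2^\kappa F(x).\tag{6}$$

*Concentration.* Counts lie in $[0,Q]$. By Hoeffding's inequality, a mean of $n$ counts deviates from its expectation by more than $\varepsilon_0^2$ in a specified direction with probability at most $e^{-2\nu}$. With (5), this gives (G1) outside an event of probability $(L+1)e^{-2\nu}$.

For (G2), take $\kappa=\lfloor u(x)\rfloor$. Let $g^*$ equal $g_{\kappa,j}$ where that guide is accurate, and $\lfloor u_\kappa\rfloor$ elsewhere. Then $g^*$ is an everywhere accurate guide. By (6) and $2^{-\kappa}\le2F(x)$, trees grown with $g^*$ satisfy
$$2^{-\kappa}(\bar N_\kappa-\varepsilon_0)\ge(1-\eta(x)-5\varepsilon_0)F(x)$$
with probability at least $1-e^{-2\nu}$.

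Grow the trees for both guides from the same random numbers. If $g_{\kappa,j}$ is accurate wherever it is evaluated, the two executions coincide. Hence (G2) fails with probability at most $e^{-2\nu}$. ∎

### A.3 Gates and audits

Gates exist only when $I\ge1$, and then every mark has $kD\le L-G$. For valid marks and $y\in\Omega$, assumption (N) and (2) give
$$\Pi y\le t_k\ \Rightarrow\ u(y)\le kD+3\Delta,\qquad \Pi y\ge t_k\ \Rightarrow\ u(y)\ge kD-3\Delta.\tag{7}$$
Also $f(t_{k+1})-f(t_k)\ge4\Delta$. By Lemma 4(c), every gate therefore has
$$w\ge2\Delta/\Lambda.\tag{8}$$

**Proof of Lemma 6.** The claim is clear on $A$. For $y\notin A$, write $g=g_{\kappa,j}(y)$. Either $g=\kappa$, or $g=iG$ with $\Pi y\le t_i^+$. In both cases (7) gives $g\ge u_\kappa(y)-3\Delta$.

For the upper bound, let $i$ be the first index with $\chi_i(y)=-1$, and let $i=j+1$ if there is none. Since $\kappa\le(j+2)G$, we have $g\le(i+1)G$.

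If $i\ge2$, correctness of $\chi_{i-1}(y)=+1$ and (7) give $u(y)\ge(i-2)G-3\Delta$. This inequality is trivial for $i=1$. Thus $g\le u(y)+4G$. Together with $g\le\kappa$, this gives $g\le u_\kappa(y)+H$. ∎

**Proof of Proposition 7.** By minimality of $w$ and Lemma 4(c), any $m$ consecutive gaps between marks of slice $i$ span arclength at least
$$mw/3>4224\,w.\tag{9}$$

*Automatic confirmations.* In a wide slice, Lemma 4(d) shows that $\Pi y$ can be on the wrong side of $t_{\bar k}$ by at most $6b<1440w$. The answer is then correct by (9).

For a distant point in a thin slice, Lemma 4(b) and (d) show that $\Pi y$ and $\Pi z(s(y))$ lie on the same side of $t_k$. The answer is again correct.

*What passing certifies.* Now consider a nearby point. If $z_*\pm h$ passes, (G1) gives
$$u(z_*\pm h)\le kD+4\Delta<(k+1)D-3\Delta.$$
By (7) and Lemma 4(c), $\Pi(z_*\pm h)<t_{k+1}\le t_k+2w$. Lemma 4(a) then yields
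$$\pm\langle v,h\rangle<3w.\tag{10}$$
Recall that $\langle v,\xi\rangle\in[\frac12,1]$ and that $\sigma\langle v,\varphi_i(y)\rangle=\langle v,h\rangle-8w\langle v,\xi\rangle$.

*Refutation.* If $z_*+h$ passes, (10) gives $\sigma\langle v,\varphi_i(y)\rangle<3w-4w=-w$. This is (b).

*Confirmation.* If $z_*-h$ passes, (10) gives $\sigma\langle v,\varphi_i(y)\rangle>-11w$. Put $p=\omega\langle v,y-z_*\rangle/64$, so that
$$p-22w\le\omega\langle v,\varphi_i(y)\rangle\le p-11w.$$

- If $\sigma=\omega$, then $p>0$. By Lemma 4(a), $\sigma(\Pi y-t_k)>0$, so the answer is correct.
- If $\sigma=-\omega$, then $p<33w$, and so $\omega(\Pi y-t_k)<4224w$. At least $m$ gaps of the slice lie on side $\omega$ of mark $k$. By (9), $\Pi y<t_i^+$ when $\omega=1$, and $\Pi y>t_i^-$ when $\omega=-1$. The answer is again correct.

This proves (a).

*No decision.* One of the two points $x'=z_*\pm h$ has $\langle v,x'-z_*\rangle\le0$, and hence $\Pi x'\le t_k$. By (7), $u(x')\le kD+3\Delta\le L_{i-1}$.

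Suppose that all answers in its record were correct. Since $x'\in\Omega_0$, Lemma 6 and (G2) would give an estimate of at least $F(x')/4\ge2^{-kD-4\Delta}$, and $x'$ would pass. So an undecided audit has an incorrect answer in this record. The record involves only gates below $i$, which proves (c). ∎

**Proof of Proposition 8.** (a) By Proposition 7(b), each update increases $\langle v,\widehat v_i\rangle$ by more than $w$. Before the update, $\chi_i(y)\langle\widehat v_i,\varphi_i(y)\rangle\ge0$. Hence $\|\widehat v_i\|^2$ grows by at most $\|\varphi_i(y)\|^2\le b^2/16$. After $q$ updates we have $qw\le b\sqrt q/4$, and (8) gives $q\le(\Lambda b)^2$.

(b) Each replacement of $\mathcal R$ strictly decreases the largest gate index in it. Step **b** is therefore executed at most $I+1\le L$ times in a round. Each execution audits at most $2LP$ pairs, with at most two calls per pair. The round makes at most $1+4L^2P$ calls.

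(c) After a replacement, $\mathcal R$ contains an incorrect answer by Proposition 7(c). By Proposition 7(a), that pair cannot be confirmed. So a round can return only at its first execution of step **b**. In that case every pair recorded in step **a** is confirmed, and hence correct. ∎

### A.4 Proof of the main theorem

Apply Proposition 5 to each call, conditionally on the past. The probability that one of the at most $R$ executed calls is not good is at most
$$(L+2)R_0\,\nu e^{-2\nu}\le(L+2)R_0e^{-\nu}\le\delta.$$
We work on the complementary event.

Provided that the earlier marks are valid, Proposition 8(c) and Lemma 6 show that the output of $\mathsf{Certify}(x,j)$ satisfies
$$\widehat F\le F(x),\qquad\text{and}\qquad \widehat F\ge(1-\eta(x)-5\varepsilon_0)F(x)\ \text{ if }u(x)\le L_j.\tag{11}$$

*The marks are valid.* Mark $0$ is valid because $z(0)\in A$. Suppose that the marks before $k$ are valid. Since $f(\Pi z(S))\ge L-\Delta>f(t_{k-1})$, we have $s_{k-1}<S$. The scan stops at $S$ at the latest, because $F(z(S))\le2^{-kD}$.

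At the stopping point, either $u>L_j\ge kD$, or (11) and (R) give $u\ge kD-2$. In both cases $f(t_k)\ge kD-2\Delta$.

The preceding mesh point either is $s_{k-1}$ or has $F>2^{-kD}$. In both cases $f\circ\Pi\le kD+\Delta$ there. By Lemma 4(c), one mesh step changes $f\circ\Pi$ by at most $\Delta$. This proves (2) for mark $k$.

*Cost.* Every round ends in an update or a return. By Proposition 8(a), the number of rounds is at most
$$L(\Lambda b)^2+\Lambda S+4\le4LK^2.$$
By Proposition 8(b), at most $R$ calls are requested, so the algorithm is not stopped early. It makes at most $RP=20L^3K^2P^2$ simulator calls. Since
$$P=O(2^{15H}L^7T\nu\,\varepsilon^{-7}),\qquad \nu=O\Big(\Delta+\log\frac{2KLT}{\varepsilon\delta}\Big),$$
this gives (3).

*Part (i).* Apply (11) with $L_I=L$.

*Part (ii).* In the call whose value is finally returned, let $\kappa$ attain the maximum in (1). Output the ancestral path of a uniformly chosen counted particle from the $n$ trees at this $\kappa$. If there is none, output any path. We may assume that $\eta'=\eta(x)+5\varepsilon_0<1$.

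Fix a set $E$ of paths. By (5) and Hoeffding's inequality, outside a further event of probability $\delta$, every call at $x$ satisfies
$$\bar N_{\kappa'}(E)\le2^{\kappa'}F(x)\mathbb Q_x(E)+\varepsilon_0^2\qquad\text{for all }\kappa'.$$
By (11) and (1), $\bar N_\kappa\ge(1-\eta')2^\kappa F(x)+\varepsilon_0$. The fraction of counted particles whose path lies in $E$ is therefore at most
$$\min\Big(1,\frac{\mathbb Q_x(E)}{1-\eta'}\Big)+\varepsilon_0\le\mathbb Q_x(E)+\eta'+\varepsilon_0.$$
Hence the output lies in $E$ with probability at most $\mathbb Q_x(E)+\eta(x)+\varepsilon+2\delta$. Since $E$ was arbitrary, this is the total variation bound.

*Part (iii).* Change step **a** in the final call to $\mathsf{Certify}$. It now draws $\lceil2\nu/\varepsilon\rceil\le P$ fresh points from $\rho$, records all gates at these points, and proposes $\widehat u=g_{\lfloor L\rfloor,I}$.

Count this draw as a call. Declare it good unless the proposed guide is inaccurate on a set of $\rho$-measure greater than $\varepsilon$ and the sample misses that set. It fails to be good with probability at most $e^{-2\nu}$, so the preceding analysis applies unchanged.

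By Proposition 8(c) and Lemma 6, the returned guide is accurate on its sample. It is therefore accurate outside a set of measure at most $\varepsilon$. Where it is accurate, $|\widehat u-u_L|\le H+1$. ∎

## Appendix B. Proof of Theorem 9

Write $\ell=\mathrm{len}_\gamma$ and $t=\Pi x$. Let $J=1-\langle x-\gamma(t),\gamma''(t)\rangle\in[\frac{19}{20},\frac{21}{20}]$. Differentiating the identity $\langle x-\gamma(t),\gamma'(t)\rangle=0$ gives
$$\nabla\Pi=\frac{\gamma'(t)}J,\qquad \operatorname{div}\nabla\Pi=\frac{a(x)}{J^2},\qquad a(x)=\frac{\langle x-\gamma(t),\gamma'''(t)\rangle}{J},$$
and $|a|\le\alpha$. The process $Z$ does not contribute to $d\Pi(X)$. By Itô's formula, $\phi(\Pi X)$ has drift
$$\frac{\phi''-\beta U'\phi'+a\phi'}{\beta J^2}.\tag{12}$$

*Absorption time.* Define $\psi$ by $\psi(t^\circ)=\psi'(t^\circ)=0$ and $\psi''(t)=e^{\alpha|t-t^\circ|}$. Then $\psi''=1+\alpha|\psi'|$ and $U'\psi'\le0$ on $[t_A,t_B]$. So (12) is at least $1/(2\beta)$ for $\phi=\psi$.

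Since $0\le\psi\le e^{\alpha\ell}\ell^2/2$, the absorption time $\tau$ satisfies $\mathbb E_x\tau\le T_0:=\beta e^{\alpha\ell}\ell^2$. Markov's inequality and the Markov property give
$$\mathbb P_x(\tau>2kT_0)\le2^{-k}\qquad(k=1,2,\dots).\tag{13}$$

*Part (a).* Let $\phi_\pm(t)=\int_t^{t_B}e^{\beta U(t')\pm\alpha t'}dt'$. The numerator of (12) equals $(a\pm\alpha)\phi_\pm'$, and $\phi_\pm'<0$. Thus $\phi_+(\Pi X)$ is a bounded supermartingale and $\phi_-(\Pi X)$ is a bounded submartingale. Optional stopping gives
$$\frac{\phi_-(t)}{\phi_-(t_A)}\le F(x)\le\frac{\phi_+(t)}{\phi_+(t_A)}.$$
Both ratios are within a factor $e^{\alpha\ell}$ of $F_0(t)$.

*Part (b).* Implicit constants may depend on the quantities listed in the theorem. Take
$$L=1+2\alpha\ell-\log_2F_0(t_*),\qquad f=\min(-\log_2F_0,L),\qquad\Delta=\lceil2+4\alpha\ell\rceil.$$
Part (a) gives $|u_L-f\circ\Pi|\le2\alpha\ell$. It also gives $u(x)\le L$ when $\Pi x\le t_*$.

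Integrating $e^{\beta U}$ over a short interval to the right of $t$ shows that
$$|F_0'(t)|/F_0(t)\le e\max\big(\beta\|U'\|_\infty,\ (t_B-t)^{-1}\big).$$
The function $F_0$ is convex on $[t_*,t_B]$ and vanishes at $t_B$. Hence $F_0(t)\ge2^{-L}$ implies $t_B-t\ge2^{-1-2\alpha\ell}(t_B-t_*)$. It follows that (N) holds with $\Lambda\asymp\beta$ and $L=O(\beta)$.

The process $\Pi X$ has bounded drift, and its quadratic variation grows at rate at most $3/\beta$. For small $c$, the exponential martingale inequality shows that it moves by more than $1/\Lambda$ in a given step with probability at most $2\exp(-c_1/(\beta h_0))$. Here $c_1>0$ does not depend on $c$. A smaller move changes $u_L$ by at most $1+4\alpha\ell\le\Delta$.

Take $k=\lceil L+\log_2(2/\varepsilon)\rceil$ and $T=\lceil2kT_0/h_0\rceil$. For sufficiently small $c$, (13) and a union bound show that a long path or a large step occurs with probability at most $\varepsilon2^{-L}$. Hence $\eta(x)\le\varepsilon$ whenever $u(x)\le L$.

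Finally, $S\le3\ell$ by Lemma 4(c), so $K=O(\beta)$. Theorem 3(i) completes the proof. ∎

## Appendix C. Proof of Theorem 10

In this appendix put $L=4\ell$, $n=40\ell$ and $b=10\sqrt n$. Write points of $\mathbb R^{n+2}$ as $x=(s/\sqrt n,\ r/\sqrt n,\ y)$ with $y\in\mathbb R^n$.

Let $\Omega$ be the closed ball of radius $b$ about the origin, let $A=\{0\}$, and let $B$ be a distant point. To *kill* the chain is to send it to $B$. The string is the segment $r=0$, $y=0$, $0\le s\le2L$. Choose $\theta$ uniformly in $\{\pm1\}^n$.

**Part (a).** Choose an independent uniform sign $\theta_0$, and put
$$V=s+\theta_0r-\langle\theta,y\rangle,\qquad c_0=\log_2(5/4)>0.32.$$
A *node* of depth $0\le i\le n$ is a state with $s=2\ell+c_0i$, $r=\ell$ and $y\in\{\pm1\}^i\times\{0\}^{n-i}$. Its two children extend $y$ by one more sign. The query point is the node of depth zero.

Outside $A\cup B$, the chain follows the first applicable rule.

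1. If $V\le0$, jump to the origin.
2. At a node of depth less than $n$, move to a uniformly chosen child.
3. If $V>L+1$, kill the chain.
4. Otherwise kill it with probability $1/2$, and decrease $s$ by one with probability $1/2$.

*The hypotheses hold.* Under rules 2 and 4 the process $2^{-V}$, set to zero on killing, is a martingale. In such a step $V$ decreases by at most one. Stopping when rule 1 or 3 first applies gives, for $V>0$,
$$F\le2^{-V}\le2F+2^{-L-1}.$$
Thus $u_L$ exceeds $\min(V_+,L)$ by an amount in $[0,2]$.

Let $\gamma$ be the diameter of $\Omega$ in direction $\nabla V$. Then (N) holds with $\Delta=3$ and $\Lambda=\sqrt{3n}$. The cosine of the angle between $\gamma$ and the string is $1/\sqrt3$, and (S) holds.

A transition path has at most $n+2L+3$ steps, each decreasing $u_L$ by at most $3$. Before its final jump it stays within $2\sqrt n$ of its start. So all transition paths from $\Omega_0$ or from the query point are regular.

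At the query point, $V$ equals $\ell$ or $3\ell$ according to $\theta_0$. The committors in the two cases differ by a factor of at least $2^{2\ell-2}$, and both are at least $2^{-L}$. An estimate of the stated accuracy therefore determines $\theta_0$.

*The sign is hidden.* Define a reference simulator that always uses rule 2 at nodes of depth less than $n$ and always kills at depth $n$. On the line containing the string it follows the true rules, which do not involve $(\theta_0,\theta)$ there. An on-path algorithm run against it queries no other states, and its queries are independent of $(\theta_0,\theta)$.

At a fixed node of depth less than $n$, the two simulators differ only if $V\le0$. This has probability at most $\mathbb E2^{-V}\le2^{-\ell}$.

At a fixed node of depth $n$, they differ only if $V\le L+1$, which forces $\langle\theta,y\rangle\ge8.8\ell$. By Hoeffding's inequality this has probability at most $\exp(-(8.8\ell)^2/(80\ell))\le2^{-\ell}$.

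Coupling the two executions shows that $N$ calls identify $\theta_0$ with probability at most $\frac12+N2^{-\ell}$. Success with probability $2/3$ requires $N\ge2^\ell/6$.

**Part (b).** Define a chain $\mathsf P_\theta$ as follows. It jumps to the origin if $s\le0$, or if $s\le L$ and $\langle\theta,y\rangle\ge\ell$. Otherwise it is killed with probability $1/2$. If it survives, it first adds a uniform sign to $y_{\lceil s\rceil}$, provided that $s\le L$, and then decreases $s$ by one. Let $\mathsf P_0$ be the same chain without the condition involving $\theta$.

In both chains, $F$ depends only on $s$ and $\langle\theta,y\rangle$. Every possible transition has probability at least $1/4$, so no step decreases $u$ by more than $2$.

For $s\ge L$ we have $u\ge s-L$. Hence transition paths from states with $u\le L$ have at most $2L+1$ steps, and those starting in $\Omega_0$ stay in $\Omega$. Taking $\gamma$ to be the diameter containing the string gives (S) and (R).

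Query the string point $s=L$. There $F=2^{-4\ell}$ under $\mathsf P_0$. Under $\mathsf P_\theta$ we have $F\ge4^{-\ell}$, since $\ell$ successive increases of $\langle\theta,y\rangle$ lead to $A$. An estimate of the stated accuracy distinguishes these cases.

At any fixed state of $\Omega$, Hoeffding's inequality bounds the probability over $\theta$ that the two simulators differ by
$$\exp\big(-\ell^2/(2b^2)\big)=e^{-\ell/8000}.$$
The same coupling, with $\mathsf P_0$ as the reference, gives $N\ge e^{\ell/8000}/6$.

**Part (c).** Since $0\le u_L\le L$, the chains of part (b) satisfy (N) with $f\equiv0$, $\Lambda=1$ and $\Delta=L$. ∎
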